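\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tY}{\tilde{\mathcal{Y}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\Ld}{\mathsf{Ldim}}
\newcommand{\soa}{\mathsf{SOA}}
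\newcommand{\err}{\mathsf{err}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\risk}{\tilde{r}}

\title{Robust Online Classification:\\ The Minimax Risk of Every Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner must predict the true labels of adversarially chosen features, but sees past labels only through a noise kernel with Hellinger gap $\gamma$. Known bounds for this problem are tight, up to constants, for the \emph{hardest} class of a given size. We determine the minimax risk of \emph{every} class $\cH$, finite or infinite, for every horizon $T$ and every gap. Against the worst kernel with gap $\gamma$, it equals
$$\min\Big\{T,\ \Ld(\cH)+\frac{\log S_{\lceil\gamma T\rceil}(\cH)}{-\log(1-\gamma/2)}\Big\}$$
up to universal constants, where $S_n(\cH)$ is the largest number of branches that $\cH$ realizes on a tree of depth $n$. The same formula gives the risk of every binary class under Massart noise of any level. For each feature-independent kernel we also find the \emph{exact} leading constant of the worst-case risk over classes of a given size: it is the reciprocal of a Jensen--Shannon gap. The main tool is a martingale maximal inequality, proved by chaining copies of Littlestone's algorithm that read labels at noise-dependent rates.
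\end{abstract}

\noindent\textbf{Keywords:} online classification, noisy labels, Hellinger gap, sequential growth function, chaining

\section{Introduction}
Labels often reach a learner only after passing through a sensor, a channel or a privacy mechanism, while the learner is judged on the original labels. For online classification without noise, the cost of learning is known class by class: the optimal number of mistakes is the Littlestone dimension \citep{littlestone}. This paper gives a corresponding answer in the presence of stochastic noise. The following classical result shows what is at stake.

\begin{example}[Massart noise]\label{ex:massart}
Let $\cH\subset\{0,1\}^{\cX}$ be finite, and suppose that each label $h(\x_t)$ is flipped with an unknown probability $\eta_t\le\eta<1/2$ before the learner sees it. \citet[Thm 15]{bps} gave a predictor whose expected number of errors on the true labels is at most
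\begin{equation}\label{eq:bps}
\frac{\log|\cH|}{1-2\sqrt{\eta(1-\eta)}}.
\end{equation}
For infinite classes, a covering argument replaces $\log|\cH|$ by $O(\Ld(\cH)\log T)$.
\end{example}

\citet{wgs} placed this example in a general model. A \emph{noise kernel} $\cK$ attaches to each feature $\x$ and label $y$ a convex set $\cQ^{\x}_y$ of distributions, and an adversary chooses from $\cQ^{\x_t}_{h(\x_t)}$ the law of the observation in round $t$. Suppose that the sets of distinct labels are at squared Hellinger distance at least $\gamma$. Their main theorem bounds the minimax risk $\risk_T(\cH,\cK)$ by $O(\log^2|\cH|/\gamma)$, and exhibits one class with risk $\Omega(\log|\cH|/\gamma)$. Later work implies that the extra logarithm can be removed (Section~\ref{sec:related}), so we regard the rate $\log|\cH|/\gamma$ as known.

That rate leaves two questions. It describes the hardest class of each size, so what is the risk of a \emph{given} class at a given horizon? And, for a given kernel, what is the right constant in front of $\log|\cH|$?

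\subsection{Results and Techniques}
Let $S_n(\cH)$ be the largest number of label sequences that $\cH$ can produce on $n$ adaptively chosen features, and let $\beta=-\log(1-\gamma/2)$. Thus $\beta\approx\gamma/2$ under heavy noise, and $\beta\to\infty$ as the noise vanishes. Our main result is the following (see Theorem~\ref{thm:main}).

\begin{theorem}[Informal]\label{inf:main}
For every class $\cH$, every horizon $T$ and every kernel $\cK$ with Hellinger gap $\gamma$,
$$\risk_T(\cH,\cK)=O\left(\min\Big\{T,\ \Ld(\cH)+\frac{\log S_{\lceil\gamma T\rceil}(\cH)}{\beta}\Big\}\right).$$
The bound holds with probability $1-\delta$ after adding $O(\log(1/\delta)/\beta)$. A matching lower bound holds for \emph{every} $\cH$ and $T$ whenever the kernel sets contain distributions at mutual KL-divergence $O(\beta)$. Such kernels exist for every $\gamma$ and every label set, and they include Massart noise of every level.
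\end{theorem}

The upper bound is never worse than $O(\log|\cH|/\gamma)$, since $2^{\Ld(\cH)}$ and $S_n(\cH)$ are at most $|\cH|$. It improves on covering arguments at both ends of the noise range. Under heavy noise, the class is measured at the \emph{effective} horizon $\gamma T$ instead of $T$. Under light noise, the growth term is divided by the unbounded quantity $\beta$, and Littlestone's rate is recovered in the limit. For instance, in Example~\ref{ex:massart} with $\eta=T^{-0.01}$ and $T$ large, the risk is $\Theta(\Ld(\cH))$, although about $T^{0.99}$ labels may be flipped.

Maximizing over classes of a given dimension settles the dependence on all parameters at once (Corollary~\ref{cor:ldim}).

\begin{theorem}[Informal]
Let $\gamma\le1$ and $T\ge d/\gamma$. The worst-case risk over classes of Littlestone dimension $d$ with $N$ labels, and over kernels with gap $\gamma$, is
$\Theta\big(\min\{T,\frac{d}{\gamma}\log\frac{N\gamma T}{d}\}\big)$.
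\end{theorem}

Here \citet{wgs} proved $O(d^2\log^2(NT)/\gamma)$, and the best bound we can derive from later work is $O(d\log(NT)/\gamma)$. Our last result answers the second question (Theorem~\ref{thm:const}).

\begin{theorem}[Informal]
Every kernel with Hellinger gap $\gamma$ has a Jensen--Shannon gap $J\ge\gamma/2$, and $\risk_T(\cH,\cK)\le\log|\cH|/J$. If the kernel does not depend on the feature, the largest risk over classes of size $K$ and over all horizons is $(1-o(1))\log K/J$.
\end{theorem}

In Example~\ref{ex:massart}, the bound (\ref{eq:bps}) equals $2\log|\cH|/\gamma$. It therefore extends to all kernels with the same constant, and we show that this constant is optimal in that generality. For Massart noise itself, the optimal constant is smaller than the one in (\ref{eq:bps}), by a factor that tends to $2$ as $\eta\to1/2$.

\paragraph{Techniques.}
We pass to a Bayesian game in which the adversary may leave the kernel sets at a price measured in KL-divergence. Expectation bounds in this game become exponential tail bounds in the original one. For small gaps, we compare each observation with a ghost sample and apply a new maximal inequality (Theorem~\ref{thm:max}). It needs only a bound on second moments, which is all that a Hellinger gap provides. For large gaps, we decode each label after its round and pass the result to a learner that tolerates a few wrong labels. The lower bound walks down a tree attaining $S_n(\cH)$, and repeats each feature for a random time that depends on its label.

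\subsection{Related Work}\label{sec:related}
The model and the role of the Hellinger gap are due to \citet{wgs,wgs24}. They obtain a single factor $\log|\cH|$ for binary labels with an $L^2$ gap, for randomized response, and for singleton kernel sets. \citet[Thm 2]{ak} give an online estimator for set-valued models whose cumulative squared Hellinger distance to the true sets is $O(\log(|\cH|/\delta))$. Predicting the label of the nearest set then gives risk $O(\log(|\cH|/\delta)/\gamma)$ for all kernels. Running this on the sequential covers of \citet{daniely} gives the bound $O(d\log(NT)/\gamma)$ quoted above. The arXiv record of \citet{wgs} is now also listed under the title \emph{Robust Online Denoising: Sharp Hellinger and Margin Rates}. Only the earlier text was available to us, and our comparisons refer to that text. We claim no novelty for the rate $\log|\cH|/\gamma$.

For binary classes, $S_n$ is the thicket shatter function of \citet{bhaskar}. It is also the contextual Shtarkov sum \citep{liu} of a deterministic class, and Lemma~\ref{lem:info} uses the associated forecaster. Chaining over approximate versions of Littlestone's algorithm was introduced by \citet{alon} to obtain the optimal agnostic regret, and was extended to multiclass problems by \citet{ab}. Theorem~\ref{thm:max} builds on that idea and on the offset complexities of \citet{rs}. Its new ingredients are the noise-dependent reading rule and a potential that counts approximations by the growth function. A batch analogue of the effective horizon appears in \citet{mn}.

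Combining minimax duality with an information budget follows \citet{rvr} and \citet{ls}. Bounded substitutes for the log-likelihood ratio are central to $\rho$-estimation \citep{bbs}. Lemma~\ref{lem:wm} is a known consequence of weighted majority \citep{lw,al}.

\section{Problem Formulation and Preliminaries}\label{sec:pre}
Let $\cX$ be any set of features, $\cY$ a set of $N\ge2$ labels, $\tY$ a finite set of observations, and $\cH\subset\cY^{\cX}$ a nonempty class. We write $\mathcal{D}(\tY)$ for the distributions on $\tY$ and $\Ent$ for Shannon entropy. Logarithms are natural, and $\asymp$ denotes equality up to universal constant factors. A \emph{kernel} $\cK$ assigns to each $(\x,y)$ a nonempty closed convex set $\cQ_y^{\x}\subset\mathcal{D}(\tY)$. It is \emph{homogeneous} if these sets do not depend on $\x$.

An \emph{environment} $\omega$ consists of a hypothesis $h\in\cH$ and, for each $t\le T$, a rule that selects $\x_t\in\cX$ and $\tilde p_t\in\mathcal{D}(\tY)$ as functions of $\ty^{t-1}$. The true label is $y_t=h(\x_t)$, and the observation is $\ty_t\sim\tilde p_t$. The environment is \emph{legal} if always $\tilde p_t\in\cQ^{\x_t}_{y_t}$. A \emph{predictor} $\Phi$, which may depend on $\cH$, $\cK$ and $T$, draws $\hat y_t$ from a distribution $\Phi(\x^t,\ty^{t-1})$ on $\cY$.

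\begin{definition}[\citealp{wgs}]
Let $\err=\sum_{t=1}^T1\{\hat y_t\ne y_t\}$. The \emph{minimax risk} is
$$\risk_T(\cH,\cK)=\inf_{\Phi}\sup_{\omega\text{ legal}}\E[\err].$$
\end{definition}

We use the squared Hellinger distance $H^2(p,q)=\|\sqrt p-\sqrt q\|_2^2$ and the affinity $\langle\sqrt p,\sqrt q\rangle=1-H^2(p,q)/2$. By Jensen's inequality,
\begin{equation}\label{eq:klh}
\kl(p,q)\ge-2\log\langle\sqrt p,\sqrt q\rangle\ge H^2(p,q).
\end{equation}
When an argument of a divergence is a set, we take the infimum over that set.

\begin{definition}
Let $\gamma\in(0,2)$ and $D\in(0,\infty)$. A kernel is \emph{$\gamma$-separated} if $H^2(\cQ^{\x}_y,\cQ^{\x}_{y'})\ge\gamma$ for all $\x$ and $y\ne y'$. Equivalently, all affinities between these sets are at most $e^{-\beta}$, where $\beta=-\log(1-\gamma/2)$. A kernel is \emph{$D$-bounded} if there are $q^{\x}_y\in\cQ^{\x}_y$ with $\kl(q^{\x}_y,q^{\x}_{y'})\le D$ for all $\x,y,y'$.
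\end{definition}

\paragraph{Littlestone Dimension and Sequential Growth.}
For $V\subset\cH$, let $V_{\x,y}=\{h\in V:h(\x)=y\}$. The Littlestone dimension is defined recursively: $\Ld(\emptyset)=-1$, nonempty classes have dimension at least $0$, and $\Ld(V)\ge k+1$ if and only if, for some $\x$, two distinct labels $y$ have $\Ld(V_{\x,y})\ge k$. For nonempty $V$ of finite dimension, the Standard Optimal Algorithm predicts a fixed label $\soa(V,\x)$ maximizing $\Ld(V_{\x,y})$. Hence
\begin{equation}\label{eq:drop}
y\ne\soa(V,\x)\quad\Longrightarrow\quad\Ld(V_{\x,y})\le\Ld(V)-1.
\end{equation}

\begin{definition}
The \emph{sequential growth function} is given by
$$S_0(V)=1\{V\ne\emptyset\},\qquad S_n(V)=\max_{\x\in\cX}\sum_{y\in\cY}S_{n-1}(V_{\x,y}).$$
\end{definition}

Unrolling the recursion, $S_n(V)$ is the maximum, over trees $\x_1,\x_2(y_1),\dots,\x_n(y^{n-1})$, of the number of \emph{realized} sequences $y^n$. These are the sequences for which some $h\in V$ has $h(\x_i(y^{i-1}))=y_i$ for all $i$. The proofs for this section are in Appendix~\ref{app:pre}.

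\begin{proposition}\label{prop:growth}
Let $V$ be nonempty and $d=\Ld(V)$.
\begin{itemize}
\item[(a)] $S_n(V)$ is nondecreasing in $n$ and in $V$, and $S_{m+n}(V)\le S_m(V)S_n(V)$.
\item[(b)] $2^{\min\{n,d\}}\le S_n(V)\le\sum_{j\le d}\binom nj(N-1)^j$.
\item[(c)] $\min\{n+1,|V|\}\le S_n(V)\le|V|$.
\end{itemize}
\end{proposition}

\paragraph{Mixtures and Duality.}
The \emph{cost} of an environment, legal or not, is
$$\cost(\omega)=\E\sum_{t=1}^T\kl(\tilde p_t,\cQ^{\x_t}_{y_t}).$$
A \emph{mixture} $\mu$ is a finitely supported distribution on environments of finite cost, and $\cost(\mu)$ is its average cost. It is legal if it is supported on legal environments.

\begin{lemma}\label{lem:dual}
(a) $\risk_T(\cH,\cK)=\sup_{\mu\text{ legal}}\inf_\Phi\E_\mu[\err]$.

(b) Let $a>0$ and $b\ge0$. Suppose that for every mixture $\mu$ some predictor satisfies $a\,\E_\mu[\err]\le b+\cost(\mu)$. Then a single deterministic predictor satisfies $\E\exp(\frac a2\err)\le e^b$ in every legal environment.
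\end{lemma}

Given a mixture, let $\cF_t=\sigma(\x^t,\ty^{t-1})$. Let $\pi_t$ and $\bar p_t$ be the laws of $y_t$ and of $\ty_t$ given $\cF_t$. Let $p_{t,y}$ be the law of $\ty_t$ given $\cF_t$ and $y_t=y$, with $p_{t,y}=\bar p_t$ if $\pi_t[y]=0$. Thus $\bar p_t=\sum_y\pi_t[y]p_{t,y}$, and a predictor that knows $\mu$ can compute all of these. If $\pi_t[y]>0$, then $p_{t,y}=\E[\tilde p_t\mid\cF_t,y_t=y]$, which lies in $\cQ_y^{\x_t}$ when $\mu$ is legal. For any $\mu$, the convexity of $p\mapsto\kl(p,\cQ)$ for convex $\cQ$ gives
\begin{equation}\label{eq:cost}
\E\sum_{t=1}^T\kl(p_{t,y_t},\cQ^{\x_t}_{y_t})\le\cost(\mu).
\end{equation}

\section{Finite Classes: the Exact Constant}\label{sec:finite}
We start with finite classes, where an information budget is enough to identify the optimal constant. Define the \emph{Jensen--Shannon gap} of a kernel by
$$J(\cK)=\inf\frac1{|A|-1}\sum_{y\in A}\kl(q_y,\bar q),\qquad\bar q=\frac1{|A|}\sum_{y\in A}q_y,$$
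where the infimum is over $\x\in\cX$, sets $A\subset\cY$ with $|A|\ge2$, and $q_y\in\cQ_y^{\x}$.

\begin{theorem}\label{thm:const}
Let $\cK$ be $\gamma$-separated. Then $J(\cK)\ge\gamma/2$, and for every $\cH$ and $T$,
$$\risk_T(\cH,\cK)\le\frac{\log S_T(\cH)}{J(\cK)}\le\frac{\log|\cH|}{J(\cK)}.$$
If $\cK$ is homogeneous and $\cX$ is infinite, then
$$\lim_{K\to\infty}\ \frac1{\log K}\ \sup_{|\cH|\le K}\ \sup_T\ \risk_T(\cH,\cK)=\frac1{J(\cK)}.$$
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:const}}
The growth function limits how much the observations can reveal about the labels.

\begin{lemma}\label{lem:info}
For every mixture, $\E\sum_{t=1}^T\kl(p_{t,y_t},\bar p_t)\le\log S_T(\cH)$.
\end{lemma}
\begin{proof}
The expectation of the $t$-th term is the mutual information $I(y_t;\ty_t\mid\x^t,\ty^{t-1})$. Let $G_t=\Ent(y^t\mid\x^t,\ty^t)\ge0$ and $G_0=0$. Since conditioning reduces entropy,
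$$I(y_t;\ty_t\mid\x^t,\ty^{t-1})\le\Ent(y^t\mid\x^t,\ty^{t-1})-G_t\le G_{t-1}-G_t+\Ent(y_t\mid\x^t,y^{t-1}).$$
Let $V_t$ be the set of hypotheses consistent with $(\x^{t-1},y^{t-1})$. The numbers $S_{T-t}((V_t)_{\x_t,y})/S_{T-t+1}(V_t)$, for $y\in\cY$, are determined by $(\x^t,y^{t-1})$ and sum to at most one. Gibbs' inequality gives
$$\Ent(y_t\mid\x^t,y^{t-1})\le\E\log\frac{S_{T-t+1}(V_t)}{S_{T-t}(V_{t+1})}.$$
Summing over $t$, both expressions telescope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $|A|=m$. A sum of squared distances to a point is smallest at the centroid, so (\ref{eq:klh}) gives
$$\sum_{y\in A}\kl(q_y,\bar q)\ge\sum_{y\in A}\|\sqrt{q_y}-\sqrt{\bar q}\|_2^2\ge\frac1m\sum_{\{y,y'\}\subset A}H^2(q_y,q_{y'})\ge\frac{(m-1)\gamma}2.$$
Thus $J=J(\cK)\ge\gamma/2$.

\emph{Upper bound.} Fix a legal mixture and a history at round $t$. Number the labels so that $\pi_t[1]\ge\dots\ge\pi_t[N]$, and set $\pi_t[N+1]=0$. Then $\pi_t=\sum_jj(\pi_t[j]-\pi_t[j+1])u_j$ is a convex combination of the uniform distributions $u_j$ on the first $j$ labels. If $u_j$ has positive weight, the channel $y\mapsto p_{t,y}$ with input $u_j$ has mutual information at least $J(j-1)/j$. Mutual information is concave in the input, so
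$$\sum_y\pi_t[y]\,\kl(p_{t,y},\bar p_t)\ge J\sum_j(j-1)(\pi_t[j]-\pi_t[j+1])=J(1-\pi_t[1]).$$
The factor $1-\pi_t[1]$ is the conditional error probability of predicting the most likely label. Lemmas~\ref{lem:info} and~\ref{lem:dual}(a) now give the upper bound.

\emph{Lower bound.} We use random coding. Fix $A$ and $(q_y)_{y\in A}$ as in the definition of $J$, and put $m=|A|$ and $I=\frac1m\sum_y\kl(q_y,\bar q)>0$. Identify $A^K$ with a subset of $\cX$, and take hypotheses $h_1,\dots,h_K$ with $h_i(\x)=\x[i]$ on this subset. Draw the true index $i^*$ and all features from $A^K$ independently and uniformly, and let $\ty_t\sim q_{y_t}$. Fix $\epsilon\in(0,1/3)$ and let $T=\lfloor(1-3\epsilon)\log K/I\rfloor$.

At round $t\le T$, the posterior of $i^*$ is $w_i=\ell_i/(K\bar\ell)$, where
$$\ell_i=\prod_{s<t}\frac{q_{\x_s[i]}[\ty_s]}{\bar q[\ty_s]},\qquad\bar\ell=\frac1K\sum_i\ell_i.$$
The variable $\bar\ell$ is the density of the law of the past with respect to the law in which the observations are i.i.d.\ from $\bar q$, independently of the features. Hence $\Pr[\bar\ell\le K^{-\epsilon}]\le K^{-\epsilon}$. Also, $\log\ell_{i^*}$ is a sum of $t-1$ i.i.d.\ variables with mean $I$ and finite variance. Chebyshev's inequality gives $\Pr[\ell_{i^*}>K^{1-2\epsilon}]=O(1/\log K)$. Outside these two events, $w_{i^*}\le K^{-\epsilon}$. Therefore $\E\|w\|_2^2=\E[w_{i^*}]=o(1)$, uniformly in $t\le T$.

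Since $\pi_t[y]=\sum_iw_i1\{\x_t[i]=y\}$ and $\x_t$ is independent of $w$, we have $\E\sum_{y\in A}(\pi_t[y]-1/m)^2\le\E\|w\|_2^2$. So $\E\max_y\pi_t[y]\le1/m+o(1)$, and every predictor has
$$\E[\err]\ge(1-3\epsilon-o(1))\,\frac{m-1}{mI}\,\log K.$$
Let $K\to\infty$, then $\epsilon\to0$, and optimize over $A$ and $(q_y)$.
\end{proof}

\begin{example}
For Massart noise, Fano's inequality shows that $J$ is attained when both labels are flipped with probability $\eta$. The optimal constant is therefore $1/J$, with
$$J=2\big(\log2+\eta\log\eta+(1-\eta)\log(1-\eta)\big).$$
As $\eta\to1/2$ we have $J\sim(1-2\eta)^2$, while the denominator of (\ref{eq:bps}) is asymptotic to $(1-2\eta)^2/2$.
\end{example}

\begin{remark}
The constant in $\risk_T(\cH,\cK)\le2\log|\cH|/\gamma$ cannot be lowered. Let the observation be a uniformly random \emph{wrong} label, with $N\ge3$. Then $\gamma=2/(N-1)$, and the choice $A=\cY$ gives $J\le\frac N{N-1}\log\frac N{N-1}\le\frac N{N-1}\cdot\frac\gamma2$. Now let $N\to\infty$.
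\end{remark}

\section{Upper Bounds via Sequential Growth}\label{sec:upper}
The bound $\log S_T(\cH)/J$ is not tight for every class. For small gaps it evaluates the growth function at too long a horizon. For large gaps it misses the benefit of light noise, because $J\le2\log2$ always. We treat the two regimes separately, starting with the tool needed for the first.

\subsection{A Maximal Inequality at the Effective Horizon}
Fix $\rho\in(0,1]$. Let $Z_m(V)=\E[S_B(V)]$, where $B\sim\mathsf{Binomial}(m,\rho)$. Conditioning on one trial shows that, for every $\x$,
\begin{equation}\label{eq:Z}
Z_{m+1}(V)\ge(1-\rho)Z_m(V)+\rho\sum_yZ_m(V_{\x,y}).
\end{equation}

\begin{theorem}\label{thm:max}
Let $d=\Ld(\cH)<\infty$, and let $\cG_0\subset\dots\subset\cG_T$ be a filtration on a finite probability space. Let $\x_t$ be $\cG_{t-1}$-measurable and let $\xi_t\in\mathbb{R}^{\cY}$ be $\cG_t$-measurable. Suppose that $\xi_t$ and $-\xi_t$ have the same law given $\cG_{t-1}$, and that $\E[\xi_t[y]^2\mid\cG_{t-1}]\le\rho$ for all $y$. Then
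$$\E\max_{h\in\cH}\sum_{t=1}^T\Big(\xi_t[h(\x_t)]-\tfrac14\xi_t[h(\x_t)]^2\Big)\le6\log Z_T(\cH)+45d.$$
\end{theorem}

\begin{proof}
Let $U_1,\dots,U_T$ be i.i.d.\ uniform on $[0,1]$ and independent of the original space, and let $\cG'_t=\cG_t\vee\sigma(U^t)$. For $k\ge0$, the \emph{level-$k$ tracker} has a state $V\subset\cH$, initially $\cH$. In round $t$ it is offered a label $y$. Writing $s=\soa(V,\x_t)$, it \emph{reads} the label if
\begin{equation}\label{eq:read}
U_t\le\max\big\{\rho,\ 4^k(\xi_t[y]-\xi_t[s])^2\big\}.
\end{equation}
If it reads, it outputs $y$ and moves to $V_{\x_t,y}$. Otherwise it outputs $s$ and stays at $V$.

Choose a maximizer $h^*$ as a function of the original sample point, so that it is independent of $U^T$. In this proof, $y_t=h^*(\x_t)$, and $u_t^k$ is the output of the level-$k$ tracker when it is offered $y_1,y_2,\dots$. Its state always contains $h^*$.

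\emph{Step 1: accuracy.} We claim that
\begin{equation}\label{eq:acc}
\E\sum_t(\xi_t[y_t]-\xi_t[u^k_t])^2\le4^{-k}d.
\end{equation}
Condition on the original sample point and on $U^{t-1}$. This fixes $w=4^k(\xi_t[y_t]-\xi_t[s])^2$. The conditional mean of $4^k(\xi_t[y_t]-\xi_t[u_t^k])^2$ is at most $w\max\{1-w,0\}\le\min\{1,w\}$. As $w>0$ implies $y_t\ne s$, this is at most the conditional probability that the tracker reads a label different from $s$. By (\ref{eq:drop}), that happens in at most $d$ rounds, which proves (\ref{eq:acc}).

\emph{Step 2: counting.} Fix $k$ and reals $\lambda,\lambda'$. Let $\zeta_t=\lambda\xi_t[u_t^k]+\lambda'\xi_t[u_t^{k+1}]$ and $\kappa=21\cdot4^k$. We claim that
\begin{equation}\label{eq:count}
\E\sum_t\big(\zeta_t-\tfrac12\zeta_t^2\big)\le\Lambda_k:=\log Z_T(\cH)+2d\log(21\cdot4^k).
\end{equation}
Let $V,V'\subset\cH$ have $W=V\cap V'\ne\emptyset$, and put $\Sigma=\Ld(V)+\Ld(V')$. For $h\in W$, start the trackers of levels $k$ and $k+1$ at round $t$ in states $V$ and $V'$. Offer them the labels of $h$, and form $\zeta_t,\dots,\zeta_T$ from their outputs. Let $M_t(V,V')$ be the maximum over $h\in W$ of $\exp\sum_{r=t}^T(\zeta_r-\zeta_r^2/2)$. We show by backward induction that
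\begin{equation}\label{eq:ind}
\E[M_t(V,V')\mid\cG'_{t-1}]\le Z_{T-t+1}(W)\,\kappa^{\Sigma}.
\end{equation}
The case $t=1$, $V=V'=\cH$ gives (\ref{eq:count}) by Jensen's inequality.

For $t=T+1$, the left side of (\ref{eq:ind}) is $1$ and the claim holds. Let $t\le T$. All hypotheses for which neither tracker reads in round $t$ give the same value $\zeta^\circ$ of $\zeta_t$ and leave the states unchanged. There are no such hypotheses unless $U_t>\rho$. For each $y$ with $W_{\x_t,y}\ne\emptyset$, let $E_y$ be the event that at least one tracker reads when offered $y$. Let $\zeta^y$ and $(V^y,V'^y)$ be the resulting value and states, and let $\Sigma^y=\Ld(V^y)+\Ld(V'^y)$. On $E_y$ we have $V^y\cap V'^y=W_{\x_t,y}$. Bounding a maximum by a sum,
$$M_t(V,V')\le1\{U_t>\rho\}e^{\zeta^\circ-(\zeta^\circ)^2/2}M_{t+1}(V,V')+\sum_y1_{E_y}e^{\zeta^y-(\zeta^y)^2/2}M_{t+1}(V^y,V'^y).$$
Condition on $\cG'_t$ and apply the induction hypothesis. The rule (\ref{eq:read}) is invariant under $\xi_t\mapsto-\xi_t$. This map therefore preserves the events and the new states, while it changes the signs of $\zeta^\circ$ and $\zeta^y$. By conditional symmetry, in the expectation given $\cG'_{t-1}$ each factor $e^{\zeta-\zeta^2/2}$ may be replaced by $\cosh(\zeta)e^{-\zeta^2/2}\le1$. Hence
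$$\E[M_t(V,V')\mid\cG'_{t-1}]\le(1-\rho)Z_{T-t}(W)\kappa^\Sigma+\sum_yZ_{T-t}(W_{\x_t,y})\,\E[1_{E_y}\kappa^{\Sigma^y}\mid\cG'_{t-1}].$$
By (\ref{eq:Z}), it remains to bound the last conditional expectation by $\rho\kappa^\Sigma$. Let $s=\soa(V,\x_t)$ and $s'=\soa(V',\x_t)$.
\begin{itemize}
\item If $y=s=s'$, then $E_y=\{U_t\le\rho\}$ and $\Sigma^y\le\Sigma$, so the bound holds.
\item Otherwise, on $E_y$ some tracker reads a label different from its own $\soa$ label. Indeed, both trackers read when $U_t\le\rho$, and when $U_t>\rho$ a tracker can read only such a label. So $\Sigma^y\le\Sigma-1$ on $E_y$. Any difference of two coordinates of $\xi_t$ has conditional second moment at most $4\rho$. Thus
$\Pr[E_y\mid\cG'_{t-1}]\le\rho+4\rho(4^k+4^{k+1})\le\kappa\rho$, and the bound holds again.
\end{itemize}

\emph{Step 3: chaining.} Let $\delta_t^k=\xi_t[u_t^{k+1}]-\xi_t[u_t^k]$. By (\ref{eq:acc}) and Minkowski's inequality, $\E\sum_t(\delta_t^k)^2\le\frac94\,4^{-k}d$. Applying (\ref{eq:count}) to $\zeta_t=2^k\delta_t^k$ gives
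$$\E\sum_t\delta_t^k\le2^{-k}\big(\Lambda_k+\tfrac98d\big).$$
The right sides sum over $k\ge0$ to $2\log Z_T(\cH)+(4\log84+\frac94)d$. Applying (\ref{eq:count}) to $\zeta_t=\xi_t[u_t^0]/4$, and then (\ref{eq:acc}), gives
$$\E\sum_t\xi_t[u_t^0]\le4\Lambda_0+\tfrac18\E\sum_t\xi_t[u_t^0]^2\le4\Lambda_0+\tfrac d4+\tfrac14\E\sum_t\xi_t[y_t]^2.$$
Finally, $\E\sum_t\xi_t[u_t^k]\to\E\sum_t\xi_t[y_t]$ as $k\to\infty$, by (\ref{eq:acc}). Adding the bounds proves the theorem, because $4\log84+8\log21+\frac52<45$.
\end{proof}

\subsection{Small Gaps via Ghost Samples}

\begin{proposition}\label{prop:small}
Let $\cK$ be $\gamma$-separated. For every mixture $\mu$, some predictor satisfies
$$\frac\gamma8\,\E_\mu[\err]\le154\log S_{\lceil\gamma T\rceil}(\cH)+\cost(\mu).$$
\end{proposition}
\begin{proof}
Let $n=\lceil\gamma T\rceil$ and $L=\log S_n(\cH)$. If $L\ge n\log2$, the claim follows from $\err\le T$. So assume $L<n\log2$. Proposition~\ref{prop:growth}(b) then gives $d=\Ld(\cH)\le L/\log2$.

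Take $\rho=\gamma/2$, so that $\rho T\le n/2$. Proposition~\ref{prop:growth}(a) gives $S_m(\cH)\le e^{L(1+m/n)}$ for all $m$. Using the binomial moment generating function and $e^u-1\le2u$ on $[0,1]$,
$$\log Z_T(\cH)\le L+\rho T(e^{L/n}-1)\le2L.$$
The bound in Theorem~\ref{thm:max} is thus at most $77L$.

For each $t$ and $y$, define the $\cF_t$-measurable quantities
$$g_{t,y}[z]=\frac{p_{t,y}[z]-\bar p_t[z]}{p_{t,y}[z]+\bar p_t[z]},\qquad\Delta_{t,y}=\sum_{z\in\tY}\frac{(p_{t,y}[z]-\bar p_t[z])^2}{p_{t,y}[z]+\bar p_t[z]}\ge H^2(p_{t,y},\bar p_t),$$
with $0/0=0$. Let $m_{t,y}=\min\{\Delta_{t,y},\gamma/4\}$ and $\theta_{t,y}=m_{t,y}/\Delta_{t,y}\in[0,1]$. Given the environment and the whole play, draw independent ghost observations $\ty'_t\sim\bar p_t$, and set
$$\xi_t[y]=\theta_{t,y}\big(g_{t,y}[\ty_t]-g_{t,y}[\ty'_t]\big).$$
Let $\cG_{t-1}=\cF_t\vee\sigma(\ty'_1,\dots,\ty'_{t-1})$ for $t\le T$, and let $\cG_T$ contain all events. Since $\bar p_1,\dots,\bar p_t$ are $\cF_t$-measurable, $\ty_t$ and $\ty'_t$ are i.i.d.\ with law $\bar p_t$ given $\cG_{t-1}$. So $\xi_t$ is conditionally symmetric, and
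$$\E[\xi_t[y]^2\mid\cG_{t-1}]\le2\theta_{t,y}^2\sum_z\bar p_t[z]g_{t,y}[z]^2\le2m_{t,y}\le\rho.$$
Thus Theorem~\ref{thm:max} applies. On the other hand, given $\cF_t$ and $y_t=y$, the pair $(\ty_t,\ty'_t)$ has law $p_{t,y}\otimes\bar p_t$. Under this law, $\xi_t[y]$ has mean $\theta_{t,y}\Delta_{t,y}=m_{t,y}$, and its second moment is at most
$$2\theta_{t,y}^2\sum_z(p_{t,y}[z]+\bar p_t[z])g_{t,y}[z]^2=2\theta_{t,y}^2\Delta_{t,y}\le2m_{t,y}.$$
The true labels come from a member of $\cH$, so
\begin{equation}\label{eq:m}
\frac12\,\E\sum_tm_{t,y_t}\le\E\sum_t\Big(\xi_t[y_t]-\tfrac14\xi_t[y_t]^2\Big)\le77L.
\end{equation}

Predict a label $\hat y_t$ minimizing $H^2(\bar p_t,\cQ_y^{\x_t})$. If $\hat y_t\ne y_t$, separation and the triangle inequality give $\sqrt\gamma\le2H(\bar p_t,\cQ^{\x_t}_{y_t})$. Using the triangle inequality again, and then (\ref{eq:klh}),
$$\gamma/4\le2H^2(\bar p_t,p_{t,y_t})+2H^2(p_{t,y_t},\cQ_{y_t}^{\x_t})\le2\Delta_{t,y_t}+2\,\kl(p_{t,y_t},\cQ_{y_t}^{\x_t}).$$
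Whether or not $\Delta_{t,y_t}\le\gamma/4$, it follows that
$$\frac\gamma8\,1\{\hat y_t\ne y_t\}\le m_{t,y_t}+\kl(p_{t,y_t},\cQ_{y_t}^{\x_t}).$$
Sum over $t$ and apply (\ref{eq:m}) and (\ref{eq:cost}).
\end{proof}

\subsection{Large Gaps via Decoding}
When $\beta$ is large, a label is much easier to recover after its round than to predict before it. The next lemma makes this quantitative.

\begin{lemma}\label{lem:decode}
Let $\beta\ge12$, let $\bar p\in\mathcal{D}(\tY)$, and let $(q_y)_{y\in\cY}$ have pairwise affinities at most $e^{-\beta}$. There is a map $\phi:\tY\to\cY$ such that, for all $y$ and all $p\in\mathcal{D}(\tY)$,
$$\frac\beta8\Pr_{z\sim p}[\phi(z)\ne y]\le\kl(p,\bar p)+\kl(p,q_y).$$
\end{lemma}
\begin{proof}
Let $u=e^{-\beta/16}<1/2$. It suffices to find $\phi$ such that, for every $y$,
\begin{equation}\label{eq:sub}
\sum_zr_y[z]\le1,\qquad\text{where }r_y[z]=\sqrt{\bar p[z]q_y[z]}\;u^{-1\{\phi(z)\ne y\}}.
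\end{equation}
Indeed, Gibbs' inequality then gives $\sum_zp[z]\log(p[z]/r_y[z])\ge0$, which rearranges to the claim.

Let $a_y=\langle\sqrt{\bar p},\sqrt{q_y}\rangle$, $G=\{y:a_y>u\}$ and $g=|G|$. For $y\notin G$, (\ref{eq:sub}) holds for any $\phi$. If $g\le1$, take $\phi$ constant, equal to the element of $G$ if there is one.

Suppose $g\ge2$. By Cauchy--Schwarz, $g^2u^2\le\|\sum_{y\in G}\sqrt{q_y}\|_2^2\le g+g^2u^{16}$, so $g\le2/u^2$. For distinct $y,y'\in G$,
$$u<a_{y'}\le\langle\sqrt{q_y},\sqrt{q_{y'}}\rangle+\|\sqrt{\bar p}-\sqrt{q_y}\|_2\le u^{16}+\sqrt{2(1-a_y)},$$
so $a_y\le1-u^2/8$. Let $\phi(z)$ maximize $q_y[z]$ over $y\in G$. If $y\in G$ and $\phi(z)=y'$, then $q_y[z]\le\sqrt{q_y[z]q_{y'}[z]}$. Hence $\Pr_{z\sim q_y}[\phi(z)\ne y]\le gu^{16}\le2u^{14}$. By Cauchy--Schwarz once more,
$$\sum_zr_y[z]\le a_y+u^{-1}\sqrt{2u^{14}}\le1-u^2/8+\sqrt2\,u^6\le1.$$
This proves (\ref{eq:sub}).
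\end{proof}

We pass the decoded labels to the following standard learner, whose analysis is in Appendix~\ref{app:wm}.

\begin{lemma}\label{lem:wm}
Let $d=\Ld(\cH)<\infty$. There is a deterministic rule computing $\hat y_t$ from $(\x^t,\check y^{t-1})$ such that, for all $\x^T$, all $\check y^T\in\cY^T$ and all $h\in\cH$,
$$\sum_t1\{\hat y_t\ne h(\x_t)\}\le5d+6\sum_t1\{\check y_t\ne h(\x_t)\}.$$
\end{lemma}

\begin{proposition}\label{prop:large}
Let $\cK$ be $\gamma$-separated with $\beta\ge12$, and let $d=\Ld(\cH)<\infty$. For every mixture $\mu$, some predictor satisfies
$$\frac\beta{48}\,\E_\mu[\err]\le\frac{5\beta d}{48}+\log S_T(\cH)+\cost(\mu).$$
\end{proposition}
\begin{proof}
In round $t$, let $q_y$ minimize $\kl(p_{t,y},\cdot)$ over $\cQ_y^{\x_t}$. A minimizer exists by compactness and lower semicontinuity. Let $\phi_t$ be the map that Lemma~\ref{lem:decode} gives for $\bar p_t$ and $(q_y)$, and set $\check y_t=\phi_t(\ty_t)$. Apply the lemma with $p=p_{t,y}$, average over $y\sim\pi_t$, and sum over $t$. Lemma~\ref{lem:info} and (\ref{eq:cost}) give
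$$\frac\beta8\,\E\sum_t1\{\check y_t\ne y_t\}\le\log S_T(\cH)+\cost(\mu).$$
The decoded labels $\check y^{t-1}$ are available in round $t$, so Lemma~\ref{lem:wm} defines a predictor with the stated bound.
\end{proof}

\section{Characterization for Every Class}\label{sec:char}
Define
$$R_T(\cH,\gamma)=\min\Big\{T,\ \Ld(\cH)+\frac{\log S_{\lceil\gamma T\rceil}(\cH)}\beta\Big\},\qquad\beta=-\log(1-\gamma/2).$$
We can now state the main theorem formally.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for every nonempty class $\cH\subset\cY^{\cX}$, every $T\ge1$, every $\gamma\in(0,2)$ and every $\gamma$-separated kernel $\cK$.
\begin{itemize}
\item[(i)] There is a deterministic predictor such that, in every legal environment, $\E[\err]\le C\,R_T(\cH,\gamma)$ and, for all $\delta\in(0,1)$,
$$\Pr\Big[\err>C\Big(R_T(\cH,\gamma)+\frac{\log(1/\delta)}\beta\Big)\Big]\le\delta.$$
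\item[(ii)] If $\cK$ is also $D$-bounded, then $\risk_T(\cH,\cK)\ge c\,(\beta/D)\,R_T(\cH,\gamma)$.
\end{itemize}
Moreover, for every $\cY$ and $\gamma$ there is a homogeneous kernel that is $\gamma$-separated and $4\beta$-bounded. Consequently,
$$\sup_{\cK}\risk_T(\cH,\cK)\asymp R_T(\cH,\gamma),$$
where the supremum is over all $\gamma$-separated kernels with finite observation sets.
\end{theorem}

\subsection{A Lower Bound for Every Class}
We first show how to turn the entropy of a single label into errors. The feature is repeated longer when its label is less likely. A random extension keeps the duration from giving the label away.

\begin{lemma}\label{lem:node}
Let $\kl(q_y,q_{y'})\le D$ for all $y,y'$. Draw $y\sim\pi$ and, independently, an exponential variable $\tau$ with mean one. Present one feature with true label $y$ at the steps
$$j=0,1,\dots,\big\lfloor(\log(1/\pi[y])+\tau)/D\big\rfloor,$$
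with observations i.i.d.\ from $q_y$. Suppose that all positive entries of $\pi$ are at least $e^{-L}$. Then every predictor makes at least $\Ent(\pi)/(96D)$ errors in expectation on the steps $j\le L/D$.
\end{lemma}
\begin{proof}
Fix $j$. The probability that the label is $y$ and that step $j$ occurs is $\nu[y]=\min\{\pi[y],e^{-jD}\}$. On this event the prediction at step $j$ is based on $j$ independent samples from $q_y$. Call its law $P_y$. By data processing, $\kl(P_y,P_{y'})\le jD$. The probability of an error at step $j$ can be written in two ways:
\begin{equation}\label{eq:two}
e_j=\sum_y\nu[y](1-P_y[y])=\sum_y\sum_{y'\ne y}\nu[y']P_{y'}[y].
\end{equation}
Consider a label with $\pi[y]\le1/2$. If $P_y[y]<1/2$, its term in the first sum is at least $\nu[y]/2$. Otherwise, data processing for the event $\{y\}$ gives $jD\ge\frac12\log(1/P_{y'}[y])-\log2$, so $P_{y'}[y]\ge e^{-2jD}/4$ for all $y'$. Also $\sum_{y'\ne y}\nu[y']\ge\min\{1/2,e^{-jD}\}\ge e^{-jD}/2$. The term of $y$ in the second sum is then at least $e^{-3jD}/8$. Adding the two expressions in (\ref{eq:two}),
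$$2e_j\ge\frac18\sum_{y:\pi[y]\le1/2}\min\{\pi[y],e^{-3jD}\}.$$
For $\pi[y]>0$, the minimum equals $\pi[y]$ for at least $\log(1/\pi[y])/(3D)$ values of $j$, all of them at most $L/D$. Thus
$$\sum_{j\le L/D}e_j\ge\frac1{48D}\sum_{y:\pi[y]\le1/2}\pi[y]\log\frac1{\pi[y]}.$$
The last sum is at least $\Ent(\pi)/2$. Indeed, suppose that some label has mass $1-p>1/2$. Its contribution to the entropy is $(1-p)\log\frac1{1-p}\le p\log\frac1p$, while the other labels contribute at least $p\log\frac1p$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\cK$ be $D$-bounded and let $m=\lceil\min\{2,D\}T\rceil$. For every nonempty $\cH$,
$$\risk_T(\cH,\cK)\ge\frac1{2000}\min\Big\{T,\ \Ld(\cH)+\frac{\log S_m(\cH)}D\Big\}.$$
\end{proposition}
\begin{proof}
Write $\risk_T=\risk_T(\cH,\cK)$, $d=\Ld(\cH)$ and $L=\log S_m(\cH)$. All observations are drawn from the distributions $q_y^{\x}$ that witness $D$-boundedness. Follow a uniformly random path in a binary tree witnessing $\Ld(\cH)\ge\min\{T,d\}$. Given the past, each label is uniform on two values, so $\risk_T\ge\min\{T,d\}/2$. It remains to prove $\risk_T\ge\min\{T,L/D\}/1920$. We may assume $L>0$, and hence $L\ge\log2$.

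Take a tree of depth $m$ attaining $S_m(\cH)$. Draw one of its realized sequences $(b_1,\dots,b_m)$ uniformly, and let the true hypothesis realize it. Let $\pi^{(i)}$ be the law of $b_i$ given $b^{i-1}$. On every realized sequence,
$$\sum_{i=1}^m\log\frac1{\pi^{(i)}[b_i]}=L,\qquad\text{and hence}\qquad\sum_{i=1}^m\E\,\Ent(\pi^{(i)})=L.$$
In particular, all positive entries of $\pi^{(i)}$ are at least $e^{-L}$. Play $m$ phases. Phase $i$ runs the experiment of Lemma~\ref{lem:node} with the feature $\x_i(b^{i-1})$, the label $b_i$, the distribution $\pi^{(i)}$ and a fresh exponential variable $\tau_i$. After the last phase, present arbitrary features.

The first $i-1$ phases take at most $i-1+(L+\tau_1+\dots+\tau_{i-1})/D$ rounds. The event $\tau_1+\dots+\tau_{i-1}\le2m$ is independent of $b^m$, and has probability at least $1/2$ by Markov's inequality. On this event, the steps $j\le L/D$ of phase $i$ fall within the first
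$$T'=\lfloor m+2(L+m)/D\rfloor$$
rounds. Apply Lemma~\ref{lem:node} conditionally on $b^{i-1}$, $\tau^{i-1}$ and the earlier observations, and sum over $i$. This gives $\risk_{T'}\ge L/(192D)$.

A predictor can be restarted every $T$ rounds, so $\risk_{T'}\le\lceil T'/T\rceil\risk_T$. We have $m\le2T$, $m/D\le T+1/D$ and $2\le3L$, whence $T'\le4T+5L/D$. Therefore $\lceil T'/T\rceil\le10\max\{1,L/(DT)\}$, and the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(i) If $R_T(\cH,\gamma)=T$, there is nothing to prove. Otherwise $d=\Ld(\cH)$ is finite and $R_T(\cH,\gamma)=d+L/\beta$, where $L=\log S_{\lceil\gamma T\rceil}(\cH)$.

If $\beta<12$, then $\gamma=2(1-e^{-\beta})\ge\beta/7$. Proposition~\ref{prop:small} verifies the hypothesis of Lemma~\ref{lem:dual}(b) with $a=\beta/56$ and $b=154L$. If $\beta\ge12$, then $\gamma\ge1$ and so $\log S_T(\cH)\le L$. Proposition~\ref{prop:large} verifies the hypothesis with $a=\beta/48$ and $b=5\beta d/48+L$.

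In both cases we obtain a deterministic predictor with $\E\exp(\frac a2\err)\le e^b$. Jensen's inequality gives $\E[\err]\le2b/a$, and Markov's inequality gives $\Pr[\err>\frac2a(b+\log\frac1\delta)]\le\delta$.

(ii) By (\ref{eq:klh}), $D\ge2\beta\ge\gamma$. Hence $\beta/D\le1$, and the integer $m$ in Proposition~\ref{prop:lower} is at least $\lceil\gamma T\rceil$. That proposition gives the claim with $c=1/2000$.

For the last statement, consider a bit flipped with probability $\eta\in(0,1/2)$, and let $\lambda=1-2\eta$. Its two possible laws have affinity $e^{-\beta_\eta}$ and KL-divergence $D_\eta$, where
\begin{equation}\label{eq:bit}
\beta_\eta=-\frac12\log(1-\lambda^2)=\sum_{k\ge1}\frac{\lambda^{2k}}{2k},\qquad D_\eta=\lambda\log\frac{1+\lambda}{1-\lambda}=\sum_{k\ge1}\frac{2\lambda^{2k}}{2k-1}\le4\beta_\eta.
\end{equation}
Let $\tY=\{0,1\}^{\cY}$, and let the observation be the indicator vector of the label with each bit flipped independently. The vectors of two labels differ in two coordinates, so this kernel has $\beta=2\beta_\eta$ and is $2D_\eta$-bounded. Every $\beta\in(0,\infty)$ arises from some $\eta$.
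\end{proof}

\begin{remark}
Some assumption on the kernel is needed in part (ii). Suppose that the label is revealed with probability $\gamma/2$ and erased otherwise. This kernel is $\gamma$-separated, but running $\soa$ on the revealed labels gives risk at most $2\Ld(\cH)/\gamma$ for every $T$.
\end{remark}

\subsection{Massart Noise and Littlestone Classes}
We first return to Example~\ref{ex:massart}.

\begin{corollary}\label{cor:massart}
Let $\cK_\eta$ be the Massart kernel with $\eta\in(0,1/2)$. For every nonempty $\cH\subset\{0,1\}^{\cX}$ and every $T$,
$$\risk_T(\cH,\cK_\eta)\asymp\min\left\{T,\ \Ld(\cH)+\frac{\log S_{\lceil(1-2\eta)^2T\rceil}(\cH)}{-\log(4\eta(1-\eta))}\right\}.$$
In particular, $\sup_T\risk_T(\cH,\cK_\eta)\asymp\Ld(\cH)+\log|\cH|/\log\frac1{4\eta(1-\eta)}$, so the risk is bounded if and only if $\cH$ is finite.
\end{corollary}
\begin{proof}
The affinity between the two kernel sets is largest when both flip probabilities equal $\eta$. By (\ref{eq:bit}), the kernel has $\beta=\beta_\eta$ and is $4\beta$-bounded. Its gap $\gamma=2(1-\sqrt{1-\lambda^2})$ lies in $[\lambda^2,2\lambda^2]$. By Proposition~\ref{prop:growth}(a), replacing $\gamma$ by $\lambda^2$ changes $\log S_{\lceil\gamma T\rceil}(\cH)$ by a factor of at most two. Apply Theorem~\ref{thm:main}, and use Proposition~\ref{prop:growth}(c) for the last statement.
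\end{proof}

\begin{corollary}\label{cor:ldim}
Let $\cX$ be infinite, $d\ge1$, $\gamma\in(0,2)$ and $T\ge d/\gamma$. With $\cK$ ranging over $\gamma$-separated kernels,
$$\sup_{\Ld(\cH)\le d}\ \sup_{\cK}\ \risk_T(\cH,\cK)\asymp\min\Big\{T,\ d+\frac d\beta\log\frac{N\gamma T}d\Big\}.$$
\end{corollary}
\begin{proof}
Let $n=\lceil\gamma T\rceil$, so that $d\le n\le2\gamma T$. Proposition~\ref{prop:growth}(b) gives $S_n(\cH)\le(eNn/d)^d$. Conversely, the functions that differ from a fixed label on at most $d$ points form a class of Littlestone dimension $d$. On $n$ distinct points, this class realizes at least $\max\{N^d,\binom nd\}\ge(Nn/d)^{d/2}$ sequences. Since $Nn/d\ge2$, the logarithms of the two bounds are of the same order, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{remark}
Cardinality and Littlestone dimension together do not determine the risk. Take $N=2$, $\cX$ countably infinite and $n\ge2d$. The class in the last proof has $\log S_n\asymp d\log(n/d)$. Now consider the functions that are arbitrary on $d-1$ fixed points and equal $1$ on at most one other point. This class is also countably infinite and has dimension $d$. It is a union of $2^{d-1}$ classes of dimension one, so Proposition~\ref{prop:growth} gives $\log S_n\asymp d+\log n$.
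\end{remark}

\section{Conclusion}
The risk of online classification under noise is governed by two terms: the Littlestone dimension, and the logarithm of the sequential growth function at the effective horizon $\gamma T$, divided by $\beta$. This description is tight for every class, both against the worst kernel with a given gap and for each kernel with $D=O(\beta)$. In the worst case over classes of a given size, the Jensen--Shannon gap gives the exact leading constant. Two problems remain open. Our predictors come from a minimax theorem, and we do not have explicit or efficient versions of them. Also, kernels such as erasures can be easier than their gap suggests, and a characterization for every individual \emph{pair} $(\cH,\cK)$ would have to account for this.

\appendix
\section{Omitted Proofs in Section~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
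(a) Both monotonicity statements follow by induction from the recursion, starting from the monotonicity of $S_0$ and from $S_1\ge S_0$. A tree of depth $m+n$ has at most $S_m(V)$ realized prefixes of length $m$, and each has at most $S_n(V)$ realized continuations.

(b) We use induction on $n$; the cases $n=0$ and $d=0$ are immediate. If $d\ge1$, some feature has two labels whose subclasses have dimension at least $\min\{n,d\}-1$. This gives the lower bound. For $d=\infty$ the upper bound is $N^n$, which is trivial. For finite $d$, call the upper bound $f(n,d)$. By (\ref{eq:drop}),
$$S_n(V)\le f(n-1,d)+(N-1)f(n-1,d-1)=f(n,d).$$

(c) Each hypothesis realizes one sequence on a given tree, so $S_n(V)\le|V|$. If $n\ge1$ and $|V|\ge2$, choose $\x$ on which two members of $V$ disagree. By induction, $S_n(V)\ge\sum_y\min\{n,|V_{\x,y}|\}\ge\min\{n+1,|V|\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
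We use the following case of the minimax theorem of \citet{fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\mathbb{R}$ is continuous and affine on $X$, and affine on $Y$, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

The predictors form a product of simplices, one for each history. This set is convex, and it is compact by Tychonoff's theorem. A mixture reaches finitely many histories, and their probabilities do not depend on $\Phi$. So $\E_\mu[\err]$ is continuous and affine in $\Phi$, and affine in $\mu$. Taking $Y$ to be the set of legal mixtures proves (a).

For (b), apply the theorem to $a\,\E_\mu[\err]-\cost(\mu)$ over all mixtures. We obtain one predictor $\Phi$ with $a\,\E_\omega[\err]\le b+\cost(\omega)$ for every environment of finite cost. Replace each distribution $\Phi(\x^t,\ty^{t-1})$ by one of its most likely labels. If this label is wrong, then $\Phi$ gave the true label probability at most $1/2$. The resulting deterministic predictor therefore satisfies
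\begin{equation}\label{eq:det}
\tfrac a2\,\E_\omega[\err]\le b+\cost(\omega)\qquad\text{for all }\omega.
\end{equation}

Fix a legal environment $\omega$, and let $P$ be the law of $\ty^T$ under it. Now $\err$ is a function of $\ty^T$. Let $P'$ be the distribution proportional to $P\exp(\frac a2\err)$. Let $\omega'$ have the same hypothesis and feature rule as $\omega$, with observations drawn from the conditional laws of $P'$. Since $\omega$ is legal, the chain rule gives $\cost(\omega')\le\kl(P',P)<\infty$. Applying (\ref{eq:det}) to $\omega'$,
$$\log\E_P\exp(\tfrac a2\err)=\tfrac a2\,\E_{P'}[\err]-\kl(P',P)\le b.$$
This proves (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:wm}}\label{app:wm}
Keep a list of nonempty subclasses with weights, initially $\cH$ with weight one. Each member $V$ votes for $\soa(V,\x_t)$, and $\hat y_t$ is a label of largest total weight. If $\hat y_t=\check y_t$, change nothing. Otherwise, replace each member $(V,w)$ that did not vote for $\check y_t$ by $(V,w/4)$ and $(V_{\x_t,\check y_t},w/4)$, discarding empty classes. The replaced members hold at least half of the weight. So after $m$ rounds with $\hat y_t\ne\check y_t$, the total weight is at most $(3/4)^m$.

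Fix $h$ and let $k=\sum_t1\{\check y_t\ne h(\x_t)\}$. Follow a member containing $h$. When it is replaced, follow $V_{\x_t,\check y_t}$ if $\check y_t=h(\x_t)$, and follow $V$ otherwise. The first case occurs at most $d$ times by (\ref{eq:drop}), and the second at most $k$ times. Hence $4^{-(d+k)}\le(3/4)^m$, which gives $m\le5(d+k)$. The number of rounds with $\hat y_t\ne h(\x_t)$ is at most $m+k\le5d+6k$. \qed

\end{document}
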